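# Ghost Modes at Road Junctions and the Limit of the Summary Curves of Density Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Dobra describe a person's activity space by the Betti number curve and the persistence curve of a ranked kernel density estimator, and they read persistent components as anchor locations. We ask what these curves estimate under their mixture model of anchors, roads and open areas. The answer depends on how a kernel smooths a road junction. We prove that, for the Gaussian, Epanechnikov and quartic kernels among others, a junction has at most one mode, whatever the number of roads, their angles and their traffic. A formula that does not involve the kernel decides whether this mode exists. We then find the limit of the persistence curve, and of the Betti number curve at the levels occupied by anchors and roads. In general these limits are not the population curves, and we compute the bias exactly. A person with one anchor can show any number of components of nearly maximal persistence.

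## 1. Introduction

Density ranking replaces a kernel density estimator (KDE) by its rank among the values it takes at the data. Chen and Dobra (2020) applied it to GPS records, which concentrate on points and curves and have no planar density. They modeled the records as a mixture of anchor locations, intersecting roads and open areas, and proved that the ranking converges in $L^2$ to a population ranking $\alpha$. To compare individuals, they counted the connected components of its level sets and measured how long these components persist. Highly persistent components were interpreted as likely anchors.

Convergence in $L^2$ does not control connected components, since a component can live on a set of vanishing measure. The model has obvious candidates for such sets: the places where roads meet or turn. There the KDE adds up several roads, and shrinking the bandwidth only reproduces the same picture at a smaller scale. This raises two questions. How many components can one junction create? And to what do the summary curves converge?

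We answer both. Our main tool is the inequality
$$\nabla^2F\preceq(\nabla\log K\cdot\nabla F)\,I ,$$
which holds when $F$ is a half-line smoothed by a kernel $K$ with a convex, log-concave profile. It is linear in $F$ and does not involve the direction of the half-line, so it holds for every junction. It says that $F$ is concave along suitably parametrized geodesics of the metric $|dx|/K(x)$. Consequently every upper level set of $F$ is connected, and a junction affects the summary curves only through one number, its height. The curves converge to those of an explicit function $\alpha^*$ that differs from $\alpha$ at finitely many points.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats a single junction. Section 5 gives the limits of the summary curves, and Section 6 works out an example. Section 7 discusses consequences and limitations. The assumptions and proofs are in the appendices.

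## 2. Existing results

### 2.1. Topological consistency

Connected components of density level sets can be estimated consistently when there is a density on Euclidean space (Chaudhuri and Dasgupta, 2010; Bobrowski et al., 2017) or on a smooth manifold (Balakrishnan et al., 2013). The closest result to ours is Theorem 15 of Chen (2019), which proves that the cluster tree of density ranking is topologically consistent for mixtures of several dimensions. That work requires the closure of each stratum to be a smooth manifold, which excludes corners and junctions. Chen and Dobra (2020) allow intersections, and obtain $L^2$ convergence by discarding small neighborhoods of them. We show that these neighborhoods change the limiting topology.

### 2.2. Kernel estimation on networks

Planar kernel estimators are known to be biased for data on a network. Okabe et al. (2009) demonstrate this and construct unbiased kernels for a known network. Sarkar and Baichoo (2026) consider which features of a junction's geometry survive blurring. We know of no earlier bound on the number of modes that a junction produces, and of no limit theorem for its effect on persistence.

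### 2.3. Modes of mixtures

A mixture of isotropic Gaussians can have more modes than components. Edelsbrunner et al. (2013) call the extra ones *ghost modes*, and we borrow the term. Counting modes is difficult even for few components (Améndola et al., 2020; Okahara and Kobayashi, 2026). A smoothed junction is a continuous mixture with arbitrarily many parameters, so these results do not suggest that it is unimodal. Brinkmann et al. (2026) study geodesic log-concavity of certain Gaussian mixtures in a metric built from the mixture. Our metric depends on the kernel alone.

## 3. Density ranking and the mixture model

Let $X_1,\dots,X_n$ be independent locations in the plane with distribution
$$\mathsf P=\sum_{a\in\mathcal A}m_a\delta_a+p_1\cdot(\text{length on }\mathcal R)+p_2\cdot(\text{area on }\mathcal O).$$
Here $\mathcal A$ is the set of anchors, $\mathcal R$ is the road network and $\mathcal O$ is the open area. The three terms have total masses $\pi_0,\pi_1,\pi_2$, which we have absorbed into $m_a,p_1,p_2$. For a kernel $K(x)=k(|x|^2)$ and a bandwidth $h$, density ranking is
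$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\mathbf 1\{S(X_i)\le S(x)\},\qquad S(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).$$

The activity spaces $\hat A_\gamma=\{\hat\alpha\ge1-\gamma\}$ grow with $\gamma$. Their path components are born and later merge. At a merger the older component survives, and the last one is taken to die at $\gamma=1$. The lifetimes are intervals, called *bars*, which together form the persistence diagram. The Betti number curve $\hat\beta(\gamma)$ counts the components of $\hat A_\gamma$. The persistence curve $\hat\rho(t)$ counts the bars of length at least $t$.

Put
$$G_0(t)=\sum_a m_a\mathbf 1\{m_a\le t\},\qquad G_1(t)=\int_{\mathcal R}p_1\mathbf 1\{p_1\le t\},\qquad G_2(t)=\int_{\mathcal O}p_2\mathbf 1\{p_2\le t\}.$$
At a point $z\in\mathcal R$, roads leave in distinct unit directions $u_1,\dots,u_L$, and $p_1$ has limits $w_1\ge\dots\ge w_L>0$ along them. We call this configuration the *star* at $z$. At an ordinary road point, $L=2$, $u_2=-u_1$ and $w_1=w_2=p_1(z)$. The one-dimensional Hausdorff density of the roads at $z$ is $\frac12\sum_jw_j$. The population ranking of Chen and Dobra is therefore
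$$\alpha(z)=\begin{cases}\pi_2+\pi_1+G_0(m_z),&z\in\mathcal A,\\ \pi_2+G_1\big(\tfrac12\sum_jw_j\big),&z\in\mathcal R\setminus\mathcal A,\\ G_2(p_2(z)),&z\notin\mathcal R,\end{cases}\tag{1}$$
where $p_2=0$ off $\mathcal O$. We write $\beta$ and $\rho$ for its summary curves.

## 4. Smoothing a junction

At the scale of the bandwidth, the KDE near a junction looks like the *smoothed star*
$$F(x)=\frac1{\kappa_1}\sum_{j=1}^Lw_j\int_0^\infty K(x-tu_j)\,dt,\qquad \kappa_1=\int_{\mathbb R}k(t^2)\,dt .$$
With this normalization a straight road of weight $w$ has height $w$. In this section the ambient space is $\mathbb R^d$ for any $d\ge2$, and $\Omega=\{K>0\}$. Assumption (K) asks that the profile $k$ be convex and log-concave. It covers the Gaussian, Epanechnikov, quartic and triweight kernels.

### 4.1. At most one mode

**Theorem 1.** *Assume (K) from Appendix A. For every star the following hold.*

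1. *On $\Omega$ we have $\nabla^2F\preceq(\nabla\log K\cdot\nabla F)I$. The inequality is strict unless all the rays lie on one line.*
2. *For all $\lambda$ and all $0<R\le\infty$, the set $\{x:F(x)>\lambda,\ |x|\le R\}$ is path connected or empty.*
3. *Every critical point of $F$ in $\Omega$ is a global maximum. There is at most one unless all the rays lie on one line.*

All proofs are in Appendix B. The conclusion does not follow from radial monotonicity of the kernel, or from convexity of its profile.

**Proposition 2.** *For every $N$ there is a compactly supported kernel satisfying all of (K) except log-concavity, for which a smoothed right-angle corner has an upper level set with at least $N$ components.*

### 4.2. The secant law

We call $M=\sup F$ the *height* of the star. It is at least $w_1$, the height of the busiest road far from the junction. It is also at least $F(0)=\frac12\sum_jw_j$. The next result identifies both cases of equality. For $j\ge2$ let $c_j=\max(0,-u_1\cdot u_j)$, and set $1/0=\infty$.

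**Theorem 3.** *Assume (K). Then $M>w_1$ if and only if*
$$\sum_{j\ge2}\frac{w_j}{c_j}>w_1.\tag{2}$$
*If (2) holds, $F$ has exactly one strict local maximum. Otherwise it has none. Moreover, $M=\frac12\sum_jw_j$ if and only if $\sum_jw_ju_j=0$.*

Thus a mode appears whenever some road makes an angle of at most $90^\circ$ with the busiest one. If all these angles $\theta_j$ are obtuse, a mode appears exactly when $\sum_{j\ge2}w_j|\sec\theta_j|>w_1$. Neither condition involves the kernel. In particular, every corner with equal traffic on its two sides has a mode, however slight the turn.

## 5. Limits of the summary curves

Let $M(z)$ be the height of the star at $z$, so that $M(z)=p_1(z)$ at ordinary road points. Define $\alpha^*$ by (1), with the middle line replaced by
$$\alpha^*(z)=\pi_2+G_1(M(z)),\qquad z\in\mathcal R\setminus\mathcal A .$$
Let $\beta^*$ and $\rho^*$ be its summary curves. In this section $k(q)=(1-q)_+^b$ for an integer $b\ge2$. The quartic kernel used by Chen and Dobra has $b=2$.

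### 5.1. Persistence curves

**Theorem 4.** *Assume (S) and (P) from Appendix A, and let $h\to0$ and $nh^2/\log n\to\infty$. Then the bottleneck distance between the persistence diagrams of $\hat\alpha$ and $\alpha^*$ tends to zero in probability. In particular,*
$$\Pr\{\hat\rho(t)=\rho^*(t)\}\to1$$
*for every $t>0$ that is not the length of a bar of $\alpha^*$.*

The theorem needs no derivatives of $p_1$ or $p_2$, and so no Morse condition.

### 5.2. Betti number curves

The Betti number curve also counts very short bars, which the bottleneck distance ignores. More smoothing excludes them at the levels occupied by anchors and roads.

**Theorem 5.** *Assume (S), (P) and (D), and let $h\to0$ and $nh^3/\log n\to\infty$. For all but finitely many $\gamma\in(0,\pi_0+\pi_1)$,*
$$\Pr\{\hat\beta(\gamma)=\beta^*(\gamma)\}\to1 .$$

### 5.3. The bias

For a vertex $v$ of the network that is not an anchor, put $H(v)=\max(w_1,\frac12\sum_jw_j)$ and
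$$I_v=\big[\,1-\pi_2-G_1(M(v)),\ 1-\pi_2-G_1(H(v))\,\big).$$
The length $|I_v|$ is the share of all time that is spent on roads whose density lies between $H(v)$ and $M(v)$.

**Corollary 6.** *Assume (S) and (P). For all but finitely many $\gamma$,*
$$\beta^*(\gamma)=\beta(\gamma)+\#\{v:\gamma\in I_v\}.$$
*If $\alpha$ has finitely many bars, then $\int_0^1(\rho^*-\rho)\,dt=\sum_v|I_v|$, and $\rho^*=\rho$ if and only if every $I_v$ is empty.*

By Theorem 3, $M(v)>H(v)$ exactly when (2) holds and $\sum_jw_ju_j\ne0$. A dead end causes no bias. Neither does a crossing of two through roads, each with a continuous density. A corner with equal weights, or a right-angle T-junction, causes bias whenever some stretch of road has density in $(H(v),M(v))$.

## 6. An example

Take the quartic kernel and a right-angle corner with unit weights along the positive axes. Then
$$M\ge F(0.2,0.2)=\frac{15}{8}\int_{-\sqrt{0.96}}^{0.2}(0.96-t^2)^2\,dt=1.239\ldots$$
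Such a turn is ranked as though its traffic were more than 23% higher than it is.

Now consider a person with one anchor, no open area, and one road that leaves the anchor and makes $N$ right-angle turns in a staircase. Let $p_1$ decrease linearly along the road, from $1.2c$ at the anchor to $c$ at the far end. Every level set of $\alpha$ is connected, so $\beta\equiv1$ and $\rho\equiv1$ on $(0,1]$.

Each turn has height above $1.2c=\max p_1$. For $\alpha^*$ it is therefore born as an isolated component at $\gamma=\pi_0$. The $j$-th turn joins the anchor at $\gamma=\pi_0+t_j$, where $t_j$ is the probability of the road between them. By Theorem 4, for $t\in(0,1)$ different from all the $t_j$,
$$\Pr\big\{\hat\rho(t)=1+\#\{j:t_j\ge t\}\big\}\to1 .$$
If $\pi_0$ is small and the first leg of the road is long, every $t_j$ exceeds $0.9$. The persistence curve then reports $N+1$ components with persistence above $0.9$ for a person who has one anchor.

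## 7. Discussion

High persistence does not identify anchors, and more data do not help. Nor does another continuous, compactly supported radial kernel with $K(0)>0$: at a corner with equal weights $w$ one always has $F(0)=w$ and $\nabla F(0)\ne0$. Birth times do separate the two kinds of component. In the limit, anchors are born before $\pi_0$ and ghosts at or after $\pi_0$. By Theorem 5, the Betti number curve just below $\pi_0$ counts the anchors consistently. The persistence curve discards birth times and so loses this distinction.

We have not treated roads that merge tangentially, or the Betti number curve above $\pi_0+\pi_1$. Theorems 4 and 5 are proved only for the kernels of Section 5. We also do not know the exact class of kernels for which every junction has connected upper level sets.

## Appendix A. Assumptions

**(K)** The profile $k:[0,\infty)\to[0,1]$ is continuous and convex, $k(0)=1$ and $k(\infty)=0$. On $[0,q_0)=\{k>0\}$, where $q_0\le\infty$, it is $C^2$ and $\log k$ is concave.

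**(S)** $\mathcal R$ is a nonempty finite union of simple regular $C^1$ arcs, called edges. Edges meet only at common endpoints. The endpoints are called vertices, and the edges at a vertex leave it in distinct directions. $\mathcal A$ is a possibly empty set of vertices. $\mathcal O$ is empty or is the closure of a bounded open set with $C^1$ boundary.

**(P)** The density $p_1$ extends to a positive continuous function on each closed edge, and $p_2$ is positive and continuous on $\mathcal O$. There are no ties: the masses $m_a$ are positive and distinct, and $G_1$ and $G_2$ are continuous.

**(D)** The edges are $C^2$. On each closed edge, $p_1$ is $C^1$ with finitely many critical points. The set $\mathcal R\cap\partial\mathcal O$ is finite.

Convexity of the profile is the usual condition in the theory of mean shift (Comaniciu and Meer, 2002). A corner counts as a vertex with two edges.

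## Appendix B. Proofs

### B.1. A single ray

Write $g=-k'$ and $\ell=g/k$. By (K), on $[0,q_0)$ the function $g$ is positive and nonincreasing, and $\ell$ is positive and nondecreasing. Both $k$ and $g$ decay at least exponentially.

Fix a unit vector $u$. Write $x=au+y$ with $y\perp u$, and put $s=|y|^2$ and $q=a^2+s$. When no argument is shown, $k,g,\ell$ are evaluated at $q$. Define
$$f(x)=\int_0^\infty K(x-tu)\,dt=\int_{-\infty}^ak(t^2+s)\,dt,\qquad J(a,s)=\int_{-\infty}^ag(t^2+s)\,dt .$$
Then $f$ is $C^1$ on $\mathbb R^d$, and
$$\nabla f=k\,u-2J\,y.\tag{3}$$

**Lemma 7.** *On $\{q<q_0\}$ the function $J$ is $C^1$, and*
$$\partial_sJ+\ell J\ge0,\qquad 2\ell J(J-ag)>g^2 .$$

*Proof.* Let $\omega(z)=1/(2\sqrt z)$. For $a<0$, substitute $p=t^2+s$ and integrate by parts:
$$J=\int_q^\infty g(p)\,\omega(p-s)\,dp=k\,\omega(a^2)+\int_q^\infty k(p)\,\omega'(p-s)\,dp.\tag{4}$$
The first form is $C^1$. Adding $\int_{a_0}^ag(t^2+s)\,dt$ to $J(a_0,s)$, with $a_0<0$ close to $0$, shows that $J$ is $C^1$ for $a\ge0$ as well.

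*The case $a\le0$.* For $a<0$, differentiate the first form in (4) and add $\ell$ times the second:
$$\partial_sJ+\ell J=\int_q^\infty\big(\ell\,k(p)-g(p)\big)\,\omega'(p-s)\,dp .$$
Both factors of the integrand are nonpositive, which proves the first inequality.

Log-concavity gives $k(p)\le k\,e^{-\ell(p-q)}$. Insert this in the second form of (4), where $\omega'<0$, and undo the integration by parts. The result is
$$J\ge gB,\qquad B=\int_0^\infty E(\tau)\,d\tau,\qquad E(\tau)=e^{-\ell(2|a|\tau+\tau^2)} .$$
Both this bound and the first inequality extend to $a=0$ by continuity. Since $E(\sigma+\tau)<E(\sigma)E(\tau)$ for $\sigma,\tau>0$,
$$\int_0^\infty\tau E(\tau)\,d\tau=\int_0^\infty\!\!\int_0^\infty E(\sigma+\tau)\,d\sigma\,d\tau<B^2 .$$
Therefore
$$1=-\int_0^\infty E'=2\ell\Big(|a|B+\int_0^\infty\tau E\Big)<2\ell B(B+|a|).$$
Multiplying by $g^2$ gives the second inequality.

*The case $a>0$.* We have $J(a,s)=J(-a,s)+\int_{-a}^ag(t^2+s)\,dt$, and $q$ is the same for $a$ and $-a$. For $p\le q$,
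$$g'(p)=\ell'(p)k(p)-\ell(p)g(p)\ge-\ell\,g(p),$$
so the first inequality passes from $-a$ to $a$. Also $g(p)\ge g$, so $J(a,s)-ag\ge J(-a,s)+ag$. Together with $J(a,s)\ge J(-a,s)$, this transfers the second inequality. ∎

For the Gaussian kernel and $a\le0$, the second inequality is the bound of Birnbaum (1942) on Mills' ratio.

**Lemma 8.** *If $x\notin\Omega$, then $x\cdot\nabla F(x)\le0$. Equality implies $F(x)\in\{0,w_1,\dots,w_L\}$.*

*Proof.* Here $k=0$, so (3) gives $x\cdot\nabla f=-2Js$ for each ray. A ray with $f(x)>0$ has $J>0$ and $a>0$. In the case of equality it also has $s=0$, so it passes through $x$ and $f(x)=\kappa_1$. At most one ray does so. ∎

### B.2. Proof of Theorem 1

Let $v=\xi u+\zeta$ with $\zeta\perp u$. On $\Omega$, (3) gives
$$\nabla^2f(v,v)=-2ag\xi^2-4g\xi\,(y\cdot\zeta)-4\,\partial_sJ\,(y\cdot\zeta)^2-2J|\zeta|^2$$
and
$$-\nabla\log K\cdot\nabla f=2\ell\,x\cdot\nabla f=2ag-4\ell Js .$$
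Hence $\nabla^2f(v,v)-(\nabla\log K\cdot\nabla f)|v|^2$ equals
$$-\Big[4\ell Js\,\xi^2+4g\xi\,(y\cdot\zeta)+2(J-ag)|\zeta|^2\Big]-4\Big[\partial_sJ\,(y\cdot\zeta)^2+\ell Js|\zeta|^2\Big].$$
We use $|y\cdot\zeta|\le\sqrt s\,|\zeta|$ and Lemma 7. The second bracket is nonnegative. The first is bounded below by a quadratic form in $(\sqrt s\,|\xi|,|\zeta|)$, which is positive definite because $2\ell J(J-ag)>g^2$. So the whole expression is nonpositive, and it is negative unless $v$ is parallel to $u$. Summing over the rays proves part 1.

Let $\phi=-\log K$ and give $\Omega$ the metric $e^{\phi}|dx|$. This metric is complete, because $k$ is bounded, Lipschitz, and zero at $q_0$ when $q_0<\infty$. By the Hopf–Rinow theorem, any two points of $\Omega$ are joined by a geodesic. The geodesic equation is
$$\ddot x=|\dot x|^2\nabla\phi-2(\nabla\phi\cdot\dot x)\,\dot x .$$
In the parameter $\tau$ defined by $d\tau=e^{-2\phi}dt$, it becomes $x''=|x'|^2\nabla\phi$. Along a geodesic, therefore,
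$$(F\circ x)''=\nabla^2F(x',x')+|x'|^2\,\nabla\phi\cdot\nabla F\le0,\qquad (|x|^2)''=2|x'|^2(1+2\ell|x|^2)\ge0 .$$
Thus a geodesic with endpoints in $\{F>\lambda,\ |x|\le R\}$ stays in that set. By Lemma 8, a point of the set outside $\Omega$ can first be moved radially to $\partial\Omega$ without decreasing $F$, and then slightly into $\Omega$. This proves part 2, and shows that $\sup F=\sup_\Omega F$.

Along a geodesic that starts at a critical point, $F$ is concave with initial derivative zero. It is strictly concave if the rays are not collinear. This proves part 3. ∎

For the planar Gaussian kernel, these geodesics are the self-expanding solutions of curve shortening flow; see Mazzeo and Sáez (2011).

### B.3. Proof of Proposition 2

Let $K_0(x)=(1-|x|^2)_+^3$, and let $F_0$ be the corresponding smoothed right-angle corner with unit weights. Then $F_0(0)=1$. By (3), $\nabla F_0(0)\cdot u_1>0$, so $F_0(t_0u_1)=1+\delta$ for some $t_0,\delta>0$. For $|x|\ge2$ at most one ray contributes, so there $F_0\le1$, with equality on the rays.

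Take $K$ proportional to $\sum_{i=1}^Nr^{-i}K_0(\cdot/r^i)$. Its profile is convex and $C^2$, and $F(x)=N^{-1}\sum_iF_0(x/r^i)$. As $r\to\infty$, we have $F(t_0r^iu_1)\to1+\delta/N$ for each $i$, while $F\le1+o(1)$ on the spheres $|x|=r^{i+1/2}$. For large $r$ these spheres separate $N$ points of $\{F>1+\delta/(2N)\}$. ∎

### B.4. Proof of Theorem 3

Let $f_j$ be the function $f$ for the direction $u_j$. Since $f_1(tu_1)\to\kappa_1$ as $t\to\infty$, we have $M\ge w_1$.

Suppose that (2) fails, so that every $c_j$ is positive. Put $a=x\cdot u_1$. Projection onto the line through $u_1$ shortens distances, so
$$f_1(x)\le\int_{-\infty}^ak(\tau^2)\,d\tau,\qquad f_j(x)\le\frac1{c_j}\int_a^\infty k(\tau^2)\,d\tau\quad(j\ge2).$$
Summing gives $F\le w_1$.

Suppose that (2) holds. Take $t>0$ with $t^2<q_0$, and put $Z=\int_0^\infty k(t^2+z)\,dz$. Then
$$\kappa_1-f_1(tu_1)=\int_0^\infty\frac{k(t^2+z)}{2\sqrt{t^2+z}}\,dz\le\frac Z{2t},$$
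and for $j\ge2$,
$$f_j(tu_1)\ge\int_0^\infty k(t^2+2tc_j\tau+\tau^2)\,d\tau=\int_0^\infty\frac{k(t^2+z)}{2\sqrt{t^2c_j^2+z}}\,dz .$$
The probability density $k(t^2+z)/Z$ has mean at most $1/\ell(t^2)$, because its ratio to $e^{-\ell(t^2)z}$ is nonincreasing. Jensen's inequality now gives
$$\kappa_1\big(F(tu_1)-w_1\big)\ge\frac Z{2t}\Bigg[\sum_{j\ge2}\frac{w_j}{\sqrt{c_j^2+1/(t^2\ell(t^2))}}-w_1\Bigg].$$
As $t^2\uparrow q_0$ we have $t^2\ell(t^2)\to\infty$. This is clear if $q_0=\infty$, and otherwise it follows from $\log k\to-\infty$ and the monotonicity of $\ell$. So the bracket is eventually positive, and $M>w_1$.

Far from the origin, all rays but at most one are far away. Hence $\limsup_{|x|\to\infty}F=w_1$. If $M>w_1$, the maximum is attained and the rays are not collinear. Every maximizer lies in $\Omega$ by Lemma 8, so there is only one by Theorem 1.

Conversely, let $x^*$ be any strict local maximum. For some $\eta>0$ we have $F\le F(x^*)-\eta$ on a small sphere around $x^*$. By connectedness of the upper level sets, the same bound holds everywhere outside the sphere. Thus $x^*$ is the global maximum and $M>w_1$.

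Finally, (3) gives $\nabla F(0)=\kappa_1^{-1}\sum_jw_ju_j$. By Theorem 1, the origin is a global maximum exactly when this vector vanishes. ∎

### B.5. Proof of Theorem 4

We say that an event holds *with high probability* if its probability tends to one. Let $\kappa_2=\int K$ and $\bar S=\mathbb ES$. For $j=1,2$ put $\hat p_j=S/(\kappa_jh^j)$ and $\bar p_j=\mathbb E\hat p_j$. A superscript $\circ$ means that the contribution of the anchors is omitted. Define
$$\hat T=G_1(\hat p_1)+G_2(\hat p_2),\qquad T=G_1(\bar p_1)+G_2(\bar p_2),\qquad W(x)=\sum_am_a\mathbf 1\{S(a)\le S(x)\}.$$

**Lemma 9.** *Uniformly on the plane, $\hat T=T+o_P(1)$ and $\hat\alpha=T+W+o_P(1)$.*

*Proof.* For fixed $x$ and $\eta\in(0,1)$, Bernstein's inequality gives
$$\Pr\{|S(x)-\bar S(x)|>\eta(\bar S(x)+h^2)\}\le2e^{-c\eta^2nh^2}.$$
Both functions are $O(1/h)$-Lipschitz and vanish off a fixed bounded set. A union bound over a grid of mesh $h^4$ yields
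$$\sup_x\frac{|S(x)-\bar S(x)|}{\bar S(x)+h^2}=o_P(1).\tag{5}$$
The $G_j$ are continuous and eventually constant, so $\hat T=T+o_P(1)$.

We have $\bar p_1\to p_1$ at every road point that is not a vertex, and $\bar p_2\to p_2$ almost everywhere on $\mathcal O$. By (5) and Markov's inequality, only $o_P(n)$ observations from the $j$-dimensional component have $|\hat p_j(X_i)-p_j(X_i)|>\eta$. The Glivenko–Cantelli theorem and the uniform continuity of $G_j$ show that this component contributes $G_j(\hat p_j(x))+o_P(1)$ to $\hat\alpha(x)$, uniformly in $x$. The anchors contribute $W(x)+o_P(1)$. ∎

We shall use the following consequence of (S) and (P).

**Magnification.** Let $h\to0$, $x_n\to z$ and $\operatorname{dist}(x_n,\mathcal R)\le h$. Along a subsequence, the weighted network $(\mathcal R-x_n)/h$ converges locally, edge by edge in $C^1$. The limit is a translate of the star at $z$ if $|x_n-z|=O(h)$. It is a straight line carrying one of the weights at $z$ if $|x_n-z|/h\to\infty$.

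**Lemma 10.** *For each $z\in\mathbb R^2$ and $\varepsilon>0$ there are an open disc $U$ centered at $z$ and points $z_n\to z$ such that, with high probability:*

*(a) $\hat\alpha\le\alpha^*(z)+\varepsilon$ on $U$;*

*(b) $\hat\alpha(z_n)\ge\alpha^*(z)-\varepsilon$;*

*(c) any $x,x'\in U$ are joined by a path on which $\hat\alpha\ge\min\{\hat\alpha(x),\hat\alpha(x')\}-\varepsilon$.*

*Proof.* Fix $\Lambda$ larger than the maxima of $p_1$ and $p_2$. We choose $\eta$ small, then $U=B(z,\delta)$ with $\delta$ small, and then let $h\to0$. Constants $C$ do not depend on these choices. We take $\delta$ so small that $B(z,10\delta)$ meets only edges through $z$, contains no vertex other than possibly $z$, and misses $\mathcal O$ if $z\notin\mathcal O$.

**Step 1: paths at road levels.** Let $z\in\mathcal R$, and let $F_z$ be its smoothed star. We claim that any $x,x'\in U$ within distance $h$ of $\mathcal R$ are joined by a path on which
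$$\bar p_1\ge\min\{\bar p_1(x),\bar p_1(x'),\Lambda\}-5\eta.\tag{6}$$

The open area contributes $O(h)$ to $\bar p_1$. By magnification, $\bar p_1^\circ(z+hy)\to F_z(y)$ locally uniformly in $y$. Since the edges leave $z$ in distinct directions, there is $R\ge3$ such that at most one branch of the network at $z$ comes within $h$ of any point $x$ with $(R-1)h\le|x-z|\le2\delta$. For such $x$, with $w_j$ the weight of the nearest branch,
$$\Big|\bar p_1^\circ(x)-w_j\,\psi\Big(\frac{\operatorname{dist}(x,\mathcal R)}h\Big)\Big|\le\eta,\qquad \psi(t)=\frac1{\kappa_1}\int_{\mathbb R}k(t^2+\tau^2)\,d\tau=(1-t^2)_+^{b+1/2}.\tag{7}$$
Move a point outside $\bar B(z,Rh)$ straight to the nearest road point, and then along the road until it lies in $\bar B(z,Rh)$. By (7), $\bar p_1$ drops by at most $2\eta$ on this path.

If $z$ is not an anchor, join the two resulting points inside $\bar B(z,Rh)$ by part 2 of Theorem 1. This gives (6).

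If $z$ is an anchor, move each point radially to $z$, and use the coordinate $y=(x-z)/h$. While $|y|\ge1$, the function $F_z$ does not decrease, by Lemma 8. On a thin shell $1-\tau\le|y|\le1$ it changes by at most $\eta$, and the anchor term increases. For $|y|\le1-\tau$ the anchor term exceeds $\Lambda$. This again gives (6).

**Step 2: paths at area levels.** We claim that, for every $z$, any $x,x'\in U$ are joined by a path on which
$$\bar p_2\ge\min\{\bar p_2(x),\bar p_2(x'),\Lambda\}-C\eta.\tag{8}$$
It suffices to join each $x\in U$ to one common point while $\min(\bar p_2,\Lambda)$ drops by at most $C\eta$. The common point will be $z$ when $z\in\mathcal R$.

Write $\bar p_2=\sigma+\theta$, where $\sigma$ comes from the open area and $\theta$ from the roads and anchors. The function $\sigma$ is $C/h$-Lipschitz. Call $x$ *$\tau$-deep* if $\operatorname{dist}(x,\mathcal R)\le(1-\tau)h$. For fixed $\tau>0$, such points have $\theta\ge c(\tau)/h>\Lambda$. A $\tau$-deep point of $B(z,2\delta)$ is joined to $z$ through $\tau$-deep points, by going to the road and following it.

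*The case $\theta(x)>0$.* There is $\tau_0\in(0,1)$ with the following property. If $h<\tau_0$ and $(1-\tau_0)h\le\operatorname{dist}(x,\mathcal R)\le h$, then some unit vector $e$ satisfies
$$(y-x)\cdot e\ge\tau_0h\qquad\text{for all }y\in\mathcal R\cap\bar B(x,h).\tag{9}$$
If not, magnify along counterexamples with $\tau_0\to0$. The limit is a star with some center $v$, at distance exactly $1$ from the origin; a line counts as a star. Each nearest point $y$ of this star has $y\cdot(y-v)=0$, and so $y\cdot v=1$. Then $e=v/|v|$ satisfies (9) far along the sequence, which is a contradiction.

For $0\le t\le\tau_0$ and the points $y$ in (9),
$$|y-x-the|^2\le|y-x|^2-t\tau_0h^2 .$$
Hence $\theta(x+the)\ge\theta(x)$. At $t=\min(\eta,\tau_0)$ the point is $(t\tau_0/2)$-deep, and on the way $\sigma$ has dropped by at most $C\eta$. Points closer to $\mathcal R$ than $(1-\tau_0)h$ are already deep.

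*The case $\theta(x)=0$.* If $z\notin\mathcal O$, then $\bar p_2(x)=0$ and any path will do. Let $z\in\mathcal O$. Let $e$ be the inner normal at $z$, or any unit vector if $z$ is an interior point. For small $\delta$, within $B(z,10\delta)$ the set $\mathcal O$ is either everything or the region above an $\eta$-Lipschitz graph in direction $e$, and on it $|p_2-p_2(z)|\le\eta$.

Let $\chi$ be the normalized kernel average of $\mathbf 1_{\mathcal O}$. On $B(z,5\delta)$ we have $|\sigma-p_2(z)\chi|\le\eta$, and $\chi$ is nondecreasing in direction $e$. Move $x$ to $x+3\delta e$, and then straight to $z+3\delta e$ through points where $\chi=1$. This loses at most $2\eta$.

If $z\in\mathcal R$, continue along the segment to $z$. The point $z+te$ has $\chi\ge1-C\eta$ when $t\ge(1-\eta)h$, and it is $\eta$-deep when $t\le(1-\eta)h$. This proves (8).

**Step 3: paths at anchor levels.** Let $m_*=\min_am_a$. By (5), $S=o_P(1)$ uniformly outside the discs $B(a,h)$, $a\in\mathcal A$. Let $z$ be an anchor with empirical mass $\hat m_z$. On $|y|\le1$,
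$$S(z+hy)=\hat m_zK(y)+r(y).$$
The function $r$, its gradient and the Lipschitz constant of its gradient are bounded by a constant times the fraction of observations in $B(z,2h)\setminus\{z\}$. They are therefore $o_P(1)$. In particular, $S(z)$ and $\sup_US$ both tend to $m_z$.

On the disc $\{K\ge m_*/4\}$ the Hessian of $\log K$ is at most $-2bI$. So, with high probability, $\log S(z+h\,\cdot)$ is concave on this disc, and $S<m_*/2$ on the rest of $U$. Hence $U\cap\{S\ge t\}$ is convex for every $t\ge m_*/2$.

**Step 4: proof of (c).** For small $h$, $G_1(\bar p_1)>0$ implies $G_2(\bar p_2)=\pi_2$. Use (8) when $\min\{T(x),T(x')\}\le\pi_2$, and (6) otherwise. In the second case $\bar p_1$ stays bounded away from zero on the path, so $G_2(\bar p_2)=\pi_2$ along it. For small $\eta$, we obtain in both cases a path on which
$$T\ge\min\{T(x),T(x')\}-\varepsilon/2 .$$

Assume $S(x)\le S(x')$. Suppose that $W(x)=0$. Lemma 9 gives $\hat\alpha(x)=T(x)+o_P(1)$. It also gives $T(x')\ge T(x)-o_P(1)$, because $\hat T$ is a nondecreasing function of $S$. The path above then proves (c).

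Suppose that $W(x)>0$. Then $S(x)\ge m_*/2$ and $z$ is an anchor. By Step 3, the segment from $x$ to $x'$ proves (c).

**Step 5: proof of (a) and (b).** We apply Lemma 9 in three cases.

- Let $z\notin\mathcal R$. On $U$ we have $W=0$, $G_1(\bar p_1)=0$ and $\bar p_2\le p_2(z)+\eta$. Take $z_n=z+2he$ if $z\in\mathcal O$, and $z_n=z$ otherwise. Then $\bar p_2(z_n)\to p_2(z)$.
- Let $z\in\mathcal R\setminus\mathcal A$. On $U$ we have $W=0$ and, by Step 1, $\bar p_1\le M(z)+\eta$. Take $z_n=z+hy$ with $F_z(y)>M(z)-\eta$.
- Let $z\in\mathcal A$. Since the masses are distinct, Step 3 gives $W\le G_0(m_z)$ on $U$, with equality at $z$. Also $T\le\pi_1+\pi_2$, with equality at $z$. Take $z_n=z$. ∎

We can now prove Theorem 4. Fix $\varepsilon>0$. Property (c) also holds for $\alpha^*$. Indeed, a nearby point with $\alpha^*>0$ can be joined to $z$ along a road or within $\mathcal O$, and $M(z)\ge w_j$ for all $j$. Both $\hat\alpha$ and $\alpha^*$ vanish outside a fixed compact set. Cover this set by finitely many of the discs and take a Lebesgue number. We obtain $\delta>0$ such that, with high probability, both functions $\varphi\in\{\hat\alpha,\alpha^*\}$ satisfy:

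**(L)** Any $x,y$ with $|x-y|\le3\delta$ are joined by a path on which $\varphi\ge\min\{\varphi(x),\varphi(y)\}-\varepsilon$.

Next apply (a) to a finite cover by discs of radius at most $\delta$. Apply (b) to finite $\delta/2$-nets of the sets $\{\alpha^*\ge j\varepsilon\}$, $j\ge1$. With high probability, for either ordering $(\varphi,\tilde\varphi)$ of the two functions:

**(H)** Each $x$ has a partner $\tilde x$ with $|\tilde x-x|\le\delta$ and $\tilde\varphi(\tilde x)\ge\varphi(x)-2\varepsilon$.

Send the component of $x$ in $\{\varphi\ge t\}$ to the component of $\tilde x$ in $\{\tilde\varphi\ge t-3\varepsilon\}$. To see that this is well defined, cut a path into steps of length at most $\delta$ and apply (L) to consecutive partners. These maps commute with inclusions of level sets. The partner of $\tilde x$ lies within $2\delta$ of $x$ and has $\varphi\ge t-4\varepsilon$, so (L) joins it to $x$ in $\{\varphi\ge t-6\varepsilon\}$. Thus the two persistence modules of path components are $3\varepsilon$-interleaved.

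The algebraic stability theorem states that two $\epsilon$-interleaved modules have diagrams at bottleneck distance at most $\epsilon$, provided that their maps between distinct levels have finite rank (Chazal et al., 2016). For $\hat\alpha$, the ranks are finite because the level sets are semialgebraic. For $\alpha^*$, they are finite because (L) holds for every $\varepsilon$ and each level set is bounded or is the whole plane. The bottleneck distance is therefore at most $3\varepsilon$ with high probability.

Only finitely many bars of $\alpha^*$ are longer than $t/2$, so the statement about $\hat\rho(t)$ follows. ∎

### B.6. Proof of Theorem 5

Let $\gamma<\pi_0$, with $\pi_0-\gamma$ not a value of $G_0$. By Lemma 9, with high probability $\hat A_\gamma=\{S\ge S(a)\}$, where $a$ is the lightest anchor with $\alpha^*(a)\ge1-\gamma$. By Step 3 above, this set has one component for each anchor of mass at least $m_a$. That number is $\beta^*(\gamma)$.

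Now let $\pi_0<\gamma<\pi_0+\pi_1$. Call a number *exceptional* if it is zero, a weight or height at a vertex, a critical value of $p_1$, or a value of $p_1$ on $\mathcal R\cap\partial\mathcal O$. There are finitely many such numbers. For all but finitely many $\gamma$, the equation $G_1(\lambda)=1-\pi_2-\gamma$ has a unique solution, and some interval $[\lambda-\eta,\lambda+\eta]$ contains no exceptional number. We claim that, with high probability, $\hat p_1$ has no critical value in this interval.

Off the anchors, a disc of radius $h$ has probability $O(h)$. Bernstein's inequality and a grid argument give
$$\sup|\hat p_1^\circ-\bar p_1^\circ|+\sup|\nabla\hat p_1^\circ-\nabla\bar p_1^\circ|=O_P\Big(\sqrt{\frac{\log n}{nh^3}}\Big)=o_P(1).$$
It is therefore enough to consider a sequence of samples along which these errors tend to zero and $\hat m_a\to m_a$. Suppose that, along a subsequence, there are critical points $x_n\to z$ with $\hat p_1(x_n)\to\lambda'\in[\lambda-\eta,\lambda+\eta]$. Since $\lambda'>0$, we have $\operatorname{dist}(x_n,\mathcal R)<h$ for large $n$.

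**Case 1: $z$ is a vertex and $y_n=(x_n-z)/h\to y$ along a subsequence.** Here $\hat p_1^\circ(z+h\,\cdot)\to F_z$ locally in $C^1$. If $z$ is not an anchor, then $y$ is a critical point of $F_z$ with value $\lambda'$. By Theorem 1 and Lemma 8, $\lambda'$ is exceptional, which is a contradiction.

If $z$ is an anchor, let $V_n=\hat m_zK/(\kappa_1h)$ be its contribution. Since $V_n(y_n)$ is bounded, $|y|\ge1$. Since $x_n$ is critical, $\nabla V_n(y_n)$ is bounded. For $|y_n|<1$,
$$\nabla V_n(y_n)=-\frac{2b\,V_n(y_n)}{1-|y_n|^2}\,y_n ,$$
and for $|y_n|\ge1$ both $V_n$ and its gradient vanish. It follows that $V_n(y_n)\to0$, that $F_z(y)=\lambda'$, and that $y\cdot\nabla F_z(y)\ge0$. By Lemma 8, $\lambda'$ is again exceptional.

**Case 2: otherwise.** Along a subsequence, the magnified network tends to a line with a weight $w$ of the star at $z$. Since $\psi'<0$ on $(0,1)$, criticality forces $\operatorname{dist}(x_n,\mathcal R)=o(h)$ and $\lambda'=w$. As $\lambda'$ is not exceptional, $z$ is interior to an edge, $z\notin\partial\mathcal O$ and $p_1'(z)\ne0$.

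Parametrize the edge by arc length as $\Gamma(t)$, with $\Gamma(0)$ nearest to $x_n$, and let $e=\Gamma'(0)$. The road contributes
$$\frac1{\kappa_1h^2}\int e\cdot\nabla K\Big(\frac{x_n-\Gamma(t)}h\Big)\,p_1(\Gamma(t))\,dt$$
to $\partial_e\bar p_1(x_n)$. If $e$ is replaced by $\Gamma'(t)$, integration by parts shows that this tends to $p_1'(z)$.

The replacement costs $o(1)$. To see this, note that for $|t|=O(h)$,
$$e-\Gamma'(t)=O(h),\qquad (e-\Gamma'(t))\cdot e=O(h^2),\qquad x_n-\Gamma(t)=-te+o(h).$$
Since $\nabla K(y)=2k'(|y|^2)\,y$, the integrand changes by $o(h)$ on an interval of length $O(h)$.

The open area contributes $o(1)$, because $p_2$ is continuous at $z$ and $\int\nabla K=0$. Hence $|\partial_e\hat p_1(x_n)|\to|p_1'(z)|>0$. This contradiction proves the claim.

By Lemma 9, $\hat A_\gamma=\{\hat p_1\ge\hat\lambda\}$ with $\hat\lambda\to\lambda$ in probability. Each component contains a local maximum of $\hat p_1$, whose value exceeds $\lambda+\eta$ by the claim. So, for a fixed $\varepsilon>0$, with high probability every bar alive at $\gamma$ was born by $\gamma-\varepsilon$. All such bars are matched to bars of $\alpha^*$ by Theorem 4.

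Under (D), only finitely many bars of $\alpha^*$ are born before $\pi_0+\pi_1$. If $\gamma$ is not an endpoint of one of them, the matching is a bijection between the bars alive at $\gamma$ in the two diagrams. ∎

### B.7. Proof of Corollary 6

Put $t=1-\pi_2-\gamma$. The level set of $\alpha^*$ is that of $\alpha$ together with the vertices $v\notin\mathcal A$ for which
$$G_1\big(\tfrac12\textstyle\sum_jw_j\big)<t\le G_1(M(v)).$$
Exclude the finitely many $\gamma$ with $t=G_1(w_1)$ at some vertex, and consider an added vertex $v$.

If $t>G_1(w_1)$, then $\gamma\in I_v$ and $v$ is an isolated point of the level set. If $t<G_1(w_1)$, then $\gamma\notin I_v$. In this case, since $w_j\le\frac12\sum_iw_i$ for $j\ge2$, the level set near $v$ consists of $v$ and an initial piece of the first edge. Adding $v$ then changes no component. This proves the formula for $\beta^*$.

If every $I_v$ is empty, inclusion gives a bijection of components at all but finitely many levels, so the two diagrams agree. In general, a Betti number curve and its persistence curve have the same integral, namely the total length of the bars. This gives the integral identity, and shows that $\rho^*\ne\rho$ when some $I_v$ is nonempty. ∎
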